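# A block power method for the upper bound on the structured singular value

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The power algorithm of Packard, Fan and Doyle was designed to find lower bounds for $\mu$. We ask what it computes when its vectors are replaced by matrices with $k$ columns. For a structure of $f$ full complex blocks, its stable equilibria locate the scaled *upper* bound $\nu$.

If $k^2+2k>f$, then for a generic matrix there is exactly one stable equilibrium, up to symmetry. It attracts nearby orbits geometrically, its value is $\nu$, and it supplies the optimal scaling. If $k^2+2k\le f$, this fails on an open set of matrices. For every matrix and every $k\ge2$, any stable equilibrium determines $\nu$ to within a factor that depends only on $k$. The worst case factor is $1+\Theta(k^{-1/2})$, while for $k=1$ it is infinite. Global convergence is not proved.

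## 2 Introduction

The two standard bounds on the structured singular value are computed by different means. The upper bound comes from convex optimization over scalings, [Doy], [PacD]. The lower bound comes from the power algorithm of [PacFD], which needs only products with $M$ and $M^*$ and has no step size. That paper reports that the algorithm generally has several stable equilibria, unlike the ordinary power method, and that a stable value can even lie below $\rho(M)$. Extensions and alternatives appear in [YouD], [CheD], [GugRK] and [MusBSH], but we know of no analysis of which equilibria are stable.

The ordinary power method has a block version, which iterates on several vectors at once. This paper studies the block version of the algorithm in [PacFD], for structures without repeated scalar blocks. About $\sqrt f$ columns generically remove all the unwanted stable equilibria, and the one that remains gives the upper bound (Theorems 7.1 and 7.3). With two or more columns, the error of a stable equilibrium is bounded independently of the dimension (Theorem 8.1). We also obtain a local convergence theorem for the original algorithm (Corollary 7.2).

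It is known that the upper bound equals $\mu$ for a suitably lifted problem, [BerFKT], and that its dual has low rank solutions, [Pat], [Tro]. The closest work on algorithms concerns the low rank method of [BurM] for semidefinite programs. Generic absence of spurious local optima is proved in [BouVB], and the sharp rank threshold in [WalW]. Our threshold is the complex counterpart of the latter, and our dimension counts follow these papers. Instability of nonoptimal fixed points of a coordinate descent method is shown in [WanCK]. The averaging over columns in section 8 comes from [MeiMMO].

Those results concern local optima and descent methods. The power algorithm is not known to improve any objective monotonically, and even the stability of the optimum requires proof. Moreover, its stable equilibria are not the same as the local optima of the underlying problem. Section 9 shows that the latter can be arbitrarily bad for every $k\ge2$, in contrast with both Theorem 8.1 and [MeiMMO].

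## 3 Definitions

Let $M\in\mathbb C^{n\times n}$, and fix $f$ full blocks of sizes $m_1,\dots,m_f$, with $\sum m_j=n$. Let $\mathcal Q$ be the set of block diagonal unitary matrices, and put

$$\mathcal E=\{\operatorname{diag}[d_1I_{m_1},\dots,d_fI_{m_f}]:d_j\in\mathbb R\},\qquad \mathcal D=\{D\in\mathcal E:D>0\}.$$

A matrix is *scalar* if it is a multiple of $I$. The structured singular value and its upper bound are

$$\mu(M)=\max_{Q\in\mathcal Q}\rho(QM),\qquad \nu(M)=\inf_{D\in\mathcal D}\bar\sigma(DMD^{-1}).$$

We regard $\mathbb C^{n\times k}$ as a real inner product space, with $\langle a,b\rangle=\operatorname{Re}\operatorname{tr}(a^*b)$. The $j$th block row of $a$ is $a_j\in\mathbb C^{m_j\times k}$, and

$$|a|:=(\|a_1\|,\dots,\|a_f\|)\in\mathbb R^f .$$

We call $a$ *nondegenerate* if every $a_j\neq0$.

**Theorem 3.1** ([Doy], [PacD]) *We have $\mu\le\nu$, with equality if $f\le3$. If $D$ attains $\nu(M)$, there is a nonzero matrix $x$, with columns in the top right singular subspace of $DMD^{-1}$, such that $|DMD^{-1}x|=\nu(M)|x|$.*

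The second statement is the optimality condition $0\in\operatorname{co}\nabla$ of those papers.

A property is *generic* if it holds outside a closed semialgebraic set of real dimension less than $2n^2$. It then holds on an open dense set of full measure. We use the standard rules for dimensions of semialgebraic images and fibers, [BocCR].

## 4 Block power algorithm

The state is a pair $(b,t)$, where $b\in\mathbb C^{n\times k}$, $t\in\mathbb R^f$ is positive, and $\|b\|=\|t\|=1$. One step is

$$\begin{aligned}\tilde\beta a&=Mb, & z_j&=t_j\,\frac{a_j}{\|a_j\|},\\ \hat\beta w&=M^*z, & b_j^+&=\|a_j\|\,\frac{w_j}{\|w_j\|},\qquad t^+=|w|,\end{aligned}\tag{4.1}$$

where $\tilde\beta,\hat\beta>0$ make $\|a\|=\|w\|=1$. The step is defined when $a$ and $w$ are nondegenerate. For $k=1$ this is iteration (7.6) of [PacFD]. For general $k$ it is that iteration applied to $M\otimes I_k$, with full blocks of sizes $km_j$.

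**Lemma 4.1** *A state is an equilibrium if and only if $b\propto D^{-1}x$ and $t\propto|Dx|$, where $D\in\mathcal D$, $x$ is nondegenerate, and for some $\beta>0$*

$$N:=\beta^{-1}DMD^{-1},\qquad y:=Nx,\qquad N^*y=x,\qquad |y|=|x|.\tag{4.2}$$

*In that case $\tilde\beta=\hat\beta=\beta$, and*

$$\beta\le\nu(M)\le\bar\sigma(DMD^{-1})=\beta\,\bar\sigma(N).\tag{4.3}$$

**Proof:** At an equilibrium $|b|=|a|$ and $t=|w|$. Define $D$ by $d_j^2=\|w_j\|/\|a_j\|$, so that $z=D^2a$ and $w=D^2b$. Then

$$\tilde\beta\|Da\|^2=\langle z,Mb\rangle=\hat\beta\|Db\|^2,$$

which gives $\tilde\beta=\hat\beta$. Take $x=Db$ and $y=Da$. The converse follows by substitution. Finally $\|D'Mb\|=\beta\|D'b\|$ for every $D'\in\mathcal D$, so $\beta\le\nu(M)$. ∎

Following [PacFD], we call $(\beta,D,x)$ a *decomposition*. It is *optimal* if $\bar\sigma(N)=1$, in which case $\beta=\nu(M)$ and $D$ is a minimizer. Decompositions are *equivalent* if they have the same $\beta$, $D$ and $xx^*$ after normalizing $d_1=\|x\|=1$. Thus $x$ may be multiplied on the right by a unitary matrix, or padded with zero columns. A decomposition with $\operatorname{rank}x=r$ gives an equilibrium for every $k\ge r$. If $r=1$, then $\beta\le\mu(M)$, since $QMb=\beta b$ for some $Q\in\mathcal Q$.

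**Definition 4.2** An equilibrium is *unstable* if the Jacobian of (4.1) there has an eigenvalue of modulus greater than 1, and *stable* otherwise. A stable equilibrium is *attracting* if every orbit starting near it converges geometrically to an equilibrium with the same $\beta$.

Apart from normalization, (4.1) consists of four maps: multiplication by $M$, the involution

$$S(a,t)=\big((t_ja_j/\|a_j\|)_j,\ |a|\big),$$

multiplication by $M^*$, and $S$ again.

**Lemma 4.3** *If $M$ is invertible, the initial states whose orbits converge to an unstable equilibrium form a null set.*

**Proof:** We argue as in [LeePS]. By the factorization above, (4.1) is a diffeomorphism between open sets. By the center-stable manifold theorem, [Shu, Theorem III.7], each unstable equilibrium has a neighborhood in which the points whose orbits never leave it lie in a submanifold of positive codimension. Countably many such neighborhoods cover the unstable equilibria, and preimages of null sets are null. ∎

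## 5 Linearization

Fix a decomposition. Let $F$ be the composition of the four maps, with $N$ in place of $M$ and no normalization. The substitution $(b,t)\mapsto(Db,(t_j/d_j)_j)$ turns (4.1) into $F$, up to scaling of the two components. Let $T$ be the Jacobian of $F$ at its fixed point $(x,|x|)$. The scalings only contribute two eigenvalues equal to 1, so the equilibrium is stable exactly when $\rho(T)\le1$.

Define the radial and tangential parts of $\xi\in\mathbb C^{n\times k}$ by

$$(R_x\xi)_j=\frac{\langle x_j,\xi_j\rangle}{\|x_j\|},\qquad P_x=I-R_x^TR_x .$$

Here $R_xR_x^T=I$, the map $P_x$ is an orthogonal projection, and the range of $R_x^T$ is $\mathcal Ex$. The derivative of $S$ at $(y,|y|)$ is the orthogonal map $(\alpha,\tau)\mapsto(P_y\alpha+R_y^T\tau,\ R_y\alpha)$. Hence $T(\xi,\tau)=(\xi^+,\tau^+)$, where

$$\zeta=P_yN\xi+R_y^T\tau,\qquad \xi^+=P_xN^*\zeta+R_x^TR_yN\xi,\qquad \tau^+=R_xN^*\zeta.\tag{5.1}$$

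From (4.2) we also have

$$|x|\cdot R_yN\xi=\langle x,\xi\rangle=|x|\cdot R_x\xi.\tag{5.2}$$

### 5.1 A test for instability

**Lemma 5.1** *Suppose $\lambda>1$ and $\xi\ne0$ satisfy*

$$R_yN\xi=\lambda R_x\xi,\qquad \|P_yN\xi\|^2\ge\lambda\|P_x\xi\|^2.\tag{5.3}$$

*Then $T$ has a real eigenvalue $s\ge\lambda$. Given the equation in (5.3), the inequality holds whenever $\|N\xi\|\ge\lambda\|\xi\|$.*

**Proof:** For real $s$ consider the quadratic form

$$q_s(\eta,\zeta)=2\langle\zeta,N\eta\rangle-\|P_y\zeta\|^2-s\|P_x\eta\|^2-2s\,R_x\eta\cdot R_y\zeta .$$

Its kernel is given by

$$N\eta=P_y\zeta+sR_y^TR_x\eta,\qquad N^*\zeta=sP_x\eta+sR_x^TR_y\zeta.\tag{5.4}$$

By (5.1), a nonzero solution gives a nonzero eigenvector $(\eta,R_y\zeta)$ of $T$, with eigenvalue $s$.

Rescale $\eta$ and $R_y\zeta$ by $s^{-1/2}$. As $s\to\infty$ the form tends to

$$-\|P_y\zeta\|^2-\|P_x\eta\|^2-2R_x\eta\cdot R_y\zeta,$$

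which is nonsingular and has exactly $f$ positive eigenvalues. On the other hand, for $\gamma\in\mathbb R$ and $\tau\in\mathbb R^f$,

$$q_\lambda(\gamma\xi,\ \gamma P_yN\xi+R_y^T\tau)=\gamma^2\big(\|P_yN\xi\|^2-\lambda\|P_x\xi\|^2\big)\ge0 .$$

These points form a subspace of dimension $f+1$. So the $(f+1)$st largest eigenvalue of $q_s$ is nonnegative at $s=\lambda$ and negative for large $s$. It therefore vanishes at some $s\ge\lambda$.

The last assertion follows from $\|P_yN\xi\|^2=\|N\xi\|^2-\lambda^2\|R_x\xi\|^2$. ∎

### 5.2 Tests for attraction

**Lemma 5.2** *Suppose a manifold of fixed points of $F$ passes through $(x,|x|)$, and the map induced by $T$ modulo its tangent space has spectral radius less than 1. Then the equilibrium is attracting.*

**Proof:** Choose coordinates $(m,e)$ in which the manifold is $e=0$. Then $m^+=m+O(\|e\|)$, and $e$ contracts in a suitable norm. The increments of $m$ are summable, so the orbit converges geometrically to a fixed point of $F$. Every such point has the same $\beta$. ∎

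One such manifold of fixed points is always present. It consists of the points $(cxU,c'|x|)$, with $c,c'>0$ and $U$ unitary. Its tangent space is

$$\mathcal S=\{(x(K+\gamma I),\ \gamma'|x|):K^*=-K,\ \gamma,\gamma'\in\mathbb R\}.$$

Let $\bar T$ be the map induced by $T$ modulo $\mathcal S$.

**Lemma 5.3** *Let $\bar\sigma(N)=1$, and let $\mathcal V$ be the top right singular subspace of $N$. Assume:*

1. *If $E\in\mathcal E$, and either $Ex$ has its columns in $\mathcal V$ or $Ey$ has its columns in $N\mathcal V$, then $E$ is scalar.*
2. *If $\xi$ has its columns in $\mathcal V$ and $R_yN\xi=R_x\xi$, then $\xi=x(K+\gamma I)$ with $K^*=-K$ and $\gamma\in\mathbb R$.*

*Then $\rho(\bar T)<1$.*

**Proof:** $T$ is a product of contractions. It is therefore an isometry on the invariant subspace $\mathcal U$ belonging to its eigenvalues of modulus 1. We show that $\mathcal U\subset\mathcal S$.

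Let $(\xi,\tau)\in\mathcal U$. No norm is lost in either multiplication, so $\xi$ has its columns in $\mathcal V$, and $\zeta$ has its columns in $N\mathcal V$. Since $\mathcal U$ is invariant, $\xi^+$ also has its columns in $\mathcal V$.

Apply assumption 1 to $\zeta-N\xi=R_y^T(\tau-R_yN\xi)$. This gives $\tau=R_yN\xi+\gamma|x|$ for some real $\gamma$, and hence $N^*\zeta=\xi+\gamma x$. Apply it again to

$$\xi^+-N^*\zeta=R_x^T(R_yN\xi-R_x\xi-\gamma|x|).$$

It follows that $R_yN\xi-R_x\xi$ is a multiple of $|x|$, and by (5.2) it is zero. Assumption 2 now gives the required form of $\xi$, and then $\tau$ is a multiple of $|x|$. ∎

## 6 Decompositions of a generic matrix

**Theorem 6.1** *A generic $M$ has the following properties.*

(a) *It has finitely many decompositions, up to equivalence.*

(b) *For each of them, the right singular subspace of $N$ for the singular value 1 is $\operatorname{range}x$. Neither $\operatorname{range}x$ nor $\operatorname{range}y$ is invariant under a nonscalar $E\in\mathcal E$.*

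(c) *If $x$ has full column rank $r$, every hermitian $H$ with $R_y(yH)=R_x(xH)$ is scalar. Moreover $r^2\le f$.*

(d) *Up to equivalence, exactly one decomposition has $\beta=\nu(M)$, and it is optimal. Its rank $r(M)$ equals 1 if and only if $\mu(M)=\nu(M)$.*

**Proof:** *Invariant ranges.* Suppose $\operatorname{range}x$ is invariant under a nonscalar $E$. Since $x$ is nondegenerate, $DMD^{-1}$ then has two right singular vectors for $\beta$ that are supported on complementary sets of blocks. Count the real parameters of such a matrix:

- $2n-4$ for the two complex lines;
- $4n-3$ for $\beta$ and the orthonormal pair of left singular vectors;
- $2(n-2)^2$ for the action on the orthogonal complements.

The total is $2n^2-2n+1$. Adding $f-1\le n-1$ parameters for $D$ leaves fewer than $2n^2$. The same count applies to $y$. This proves the second part of (b).

*Finiteness.* Fix $r$, and consider pairs $x,y\in\mathbb C^{n\times r}$ of rank $r$, with $\operatorname{range}x$ invariant under no nonscalar $E$. Impose the $r^2+f$ real equations

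$$\|x\|^2=1,\qquad x^*x=y^*y,\qquad \|x_j\|^2=\|y_j\|^2\quad(j<f).$$

A linear relation among their gradients has the form

$$xH+Ex+\gamma x=0,\qquad yH+Ey=0,$$

with $H$ hermitian and the last block of $E\in\mathcal E$ zero. The first equation makes $E$ scalar, so $E=0$. Then $H=0$ and $\gamma=0$. The solutions therefore have dimension at most $4nr-r^2-f$.

Given $(x,y)$, the conditions $Nx=y$ and $N^*y=x$ say that

$$N=y(x^*x)^{-1}x^*+N_\perp,$$

where $N_\perp$ is an arbitrary map from $(\operatorname{range}x)^\perp$ to $(\operatorname{range}y)^\perp$. This adds $2(n-r)^2$ parameters, and $(\beta,D)$ adds $f$. The total is $2n^2+r^2$.

Replacing $(x,y)$ by $(xU,yU)$ does not change $(M,\beta,D,xx^*)$. These quadruples thus form a set of dimension at most $2n^2$. Those for which $N_\perp$ has a singular value 1 form a set of dimension less than $2n^2$. Projecting onto $M$ proves (a) and the rest of (b).

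*Proof of (c).* If $H$ were nonscalar, the matrices $x(I+\delta H)^{1/2}$, for small $\delta$, would give infinitely many inequivalent decompositions. So the linear map $H\mapsto R_y(yH)-R_x(xH)$ has a one dimensional kernel. By (5.2) its range is orthogonal to $|x|$, and hence $r^2-1\le f-1$.

*Degenerate solutions.* Suppose a nonzero $x$ satisfies (4.2), and its nonzero blocks form a proper subset $J$. Then $(\beta,D_J,x_J)$ is a decomposition of the principal submatrix $M_{JJ}$, and $M_{J^cJ}D_J^{-1}x_J=0$. For generic $M_{JJ}$, part (a) shows that this confines $M_{J^cJ}$ to finitely many proper subspaces. So generically every nonzero solution of (4.2) is nondegenerate.

*Proof of (d).* A generic $M$ has no zero block, so $\nu(M)$ is positive and is attained at some $D'$, with $d_1'=1$. Theorem 3.1 and the preceding paragraph give an optimal decomposition.

Let $(\nu,D,x)$ be any normalized decomposition with value $\nu=\nu(M)$, and put $b=D^{-1}x$. Since $|Mb|=\nu|b|$, the columns of $D'b$ lie in the top right singular subspace of $D'MD'^{-1}$. Consequently

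$$M^*WMb=\nu^2Wb$$

holds for $W=D'^2$ as well as for $W=D^2$. It then holds for all their convex combinations, and each of these gives a decomposition $(\nu,W^{1/2},W^{1/2}b)$. By (a), $D=D'$.

If $x$ and $x'$ both give decompositions with this $D$, so does $[\sqrt p\,x,\ \sqrt{1-p}\,x']$ for $0<p<1$. By (a) they are equivalent.

Finally, $r(M)=1$ implies $\nu\le\mu$. Conversely, if $\mu=\nu$, some vector $b\neq 0$ has $|Mb|=\nu|b|$. As above, $D'b$ then gives a decomposition of rank 1 with value $\nu$. ∎

## 7 Exact computation of the upper bound

**Theorem 7.1** *Let $M$ be generic.*

(a) *For every $k\ge r(M)$, the optimal equilibrium is attracting.*

(b) *If $k^2+2k>f$, then $k\ge r(M)$ and all inequivalent equilibria are unstable. Hence, for almost every initial state, if (4.1) converges to an equilibrium, then $\beta=\nu(M)$ and $d_j=(t_j/\|b_j\|)^{1/2}$ is an optimal scaling.*

**Proof:** (a) Take $x=[x_0,\ 0]$, with $x_0$ of full column rank. By Theorem 6.1(b), $\mathcal V=\operatorname{range}x_0$, and assumption 1 of Lemma 5.3 holds.

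For assumption 2, write $\xi=x_0[C_1,\ C_2]$ with $C_1$ square. The equation $R_yN\xi=R_x\xi$ involves only the hermitian part of $C_1$, which by Theorem 6.1(c) is some $\gamma I$. Then $\xi=x(K+\gamma I)$ with

$$K=\begin{bmatrix}C_1-\gamma I&C_2\\-C_2^*&0\end{bmatrix}.$$

Lemmas 5.3 and 5.2 complete the proof.

(b) We have $(k+1)^2>f\ge r(M)^2$, so $k\ge r(M)$. Consider an equilibrium that is not optimal. Then $\sigma:=\bar\sigma(N)>1$. Let $u$ be a unit right singular vector for $\sigma$. It is orthogonal to $\operatorname{range}x$.

If $\operatorname{rank}x<k$, choose a unit row vector $c$ with $xc^*=0$. Then $\xi=uc$ has $R_x\xi=R_yN\xi=0$, and Lemma 5.1 applies with $\lambda=\sigma$.

If $\operatorname{rank}x=k$, consider the space

$$\mathcal W=\{xH+uc:\ H=H^*,\ \langle x,xH\rangle=0,\ c\in\mathbb C^{1\times k}\}.$$

Its dimension is $k^2+2k-1>f-1$. It is orthogonal to $x$, so by (5.2) the equation $R_yN\xi=\lambda R_x\xi$ imposes at most $f-1$ conditions on it. For each $\lambda>1$ there is therefore a unit solution $\xi_\lambda\in\mathcal W$.

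Let $\xi_1=xH+uc$ be a limit point of these solutions as $\lambda\downarrow1$. If $c=0$, Theorem 6.1(c) makes $H$ scalar, hence zero, which is impossible. Thus

$$\|N\xi_1\|^2=\|xH\|^2+\sigma^2\|c\|^2>1 .$$

So $\|N\xi_\lambda\|\ge\lambda$ for some $\lambda>1$, and Lemma 5.1 applies again. The last statement follows from Lemma 4.3. ∎

The case $k=1$ of part (a) concerns the original algorithm.

**Corollary 7.2** *Let $k=1$, and let $M$ be generic with $\mu(M)=\nu(M)$; the equality is automatic if $f\le3$. Then $\mu(M)$ is the value of an attracting equilibrium. Moreover $\rho(\bar T)\le\sigma_2/\sigma_1$, the ratio of the two largest singular values of the optimally scaled matrix.*

**Proof:** Here $r(M)=1$, so only the rate needs proof. Put $\theta=\sigma_2(N)<1$. Since $T$ is a contraction fixing $\mathcal S$, the space $\mathcal S^\perp$ is invariant. An eigenvector $(\eta,\tau)$ in its complexification, with eigenvalue $s$, satisfies (5.4) with $R_y\zeta=\tau$. Also $\|N\eta\|\le\theta\|\eta\|$ and $\|N^*\zeta\|\le\theta\|\zeta\|$. Adding the squared norms of the two equations gives

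$$\|P_y\zeta\|^2+|s|^2(\|\eta\|^2+\|\tau\|^2)\le\theta^2(\|P_y\zeta\|^2+\|\eta\|^2+\|\tau\|^2).$$

Hence $|s|\le\theta$. ∎

The threshold in Theorem 7.1 cannot be lowered.

**Theorem 7.3** *If $k^2+2k\le f$, then for any block sizes there is a nonempty open set of matrices having an attracting equilibrium with $\beta<\nu(M)$.*

**Proof:** It suffices to build the example for $1\times1$ blocks, since for larger blocks it can be padded with zeros. Let $e_1,\dots,e_k$ be the coordinate row vectors. Form an $f\times(k+1)$ matrix $[x,\ u]$ whose first $k^2+2k$ rows are

$$(e_l,0),\quad \Big(\tfrac{e_l+e_p}{\sqrt2},0\Big),\quad \Big(\tfrac{e_l+ie_p}{\sqrt2},0\Big),\quad (e_l,1),\quad (e_l,i),$$

for all $l$ and all $p>l$. Let any remaining rows be $(e_1,0)$.

Let $\Pi$ be the orthogonal projection onto $\mathcal V=\operatorname{range}[x,u]$, and let $Z$ be the cyclic shift of coordinates. Put $N=Z\Pi$. All rows of $x$ are unit vectors, so (4.2) holds for $M=N$, with $\beta=1$, $D=I$ and $y=Zx$. We check the assumptions of Lemma 5.3.

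Suppose $Ex=xC+uc$. The first three kinds of rows show that $C=\gamma I$ with $\gamma$ real. The last two show that both $c$ and $ic$ are real multiples of $e_l$, so $c=0$. Hence $E$ is scalar. The statement for $y$ follows because $Z^{-1}EZ\in\mathcal E$.

Next let $\xi=xC+uc$. Here $R_yN\xi$ is the cyclic shift of $R_x\xi$. If the two are equal, then $\operatorname{Re}(x_jCx_j^*+u_jcx_j^*)$ has the same value $\gamma$ for all $j$. The first three kinds of rows give $C+C^*=2\gamma I$, and the last two give $c=0$.

Thus $\rho(\bar T)<1$. Choose a unit vector $v\in\mathcal V$ orthogonal to $\operatorname{range}x$. For small $\delta>0$, the matrix $N_\delta=Z(\Pi+\delta vv^*)$ has the same equilibrium, still with $\rho(\bar T)<1$, and $\bar\sigma(N_\delta)=1+\delta$.

Since $x$ has rank $k$, the unitary group acts freely on the nearby states. Iteration (4.1) descends to the quotient, where its Jacobian is $\bar T$. By the implicit function theorem, the fixed point in the quotient persists for all $M$ near $N_\delta$.

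Such a point has $b^+=bU$ and $t^+=t$, with $U$ unitary. With $d_j^2=\|w_j\|/\|a_j\|$ we obtain

$$b^*M^*D^2Mb=\tilde\beta\hat\beta\,(b^*D^2b)\,U.$$

So $U$ has nonnegative eigenvalues, and $U=I$. The point is therefore an equilibrium. By continuity it is attracting and not optimal. For the generic $M$ in this neighborhood, Theorem 6.1(d) gives $\beta<\nu(M)$. ∎

## 8 Bounds valid for every matrix

For $k\ge2$ define

$$\kappa_k=\inf_{L>k/(k-1)}L\left(\frac{kL-k+1}{(k-1)L-k}\right)^2 .$$

The choices $L=5$, $3$ and $1.2$ give $\kappa_2\le45$, $\kappa_4<10$ and $\kappa_{100}<1.5$. The choice $L=1+2/\sqrt k$ gives $\kappa_k\le1+4/\sqrt k+O(1/k)$.

**Theorem 8.1** *Let $M$ be arbitrary, and let $(\beta,D,x)$ be a stable equilibrium.*

(a) *If $2k\ge f$, the equilibrium is optimal.*

(b) *If $k\ge2$, then $\ \beta\le\nu(M)\le\bar\sigma(DMD^{-1})\le\kappa_k\,\beta$.*

**Proof:** We may assume $\sigma:=\bar\sigma(N)>1$. Choose unit vectors $u,v$ with $Nu=\sigma v$ and $N^*v=\sigma u$.

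(a) The matrices $uc$ form a space of real dimension $2k>f-1$, orthogonal to $x$. By (5.2), a nonzero one satisfies $R_yN\xi=\sigma R_x\xi$. Lemma 5.1 then contradicts stability.

(b) We first find tangential directions on which $N$ is large. If $c$ runs over a real orthonormal basis of $\mathbb C^{1\times k}$, then

$$\sum_c\|R_x(uc)\|^2=\sum_j\frac{\|u_j^*x_j\|^2}{\|x_j\|^2}\le1,$$

and the same holds for $R_y(vc)$. So there is a unit $c$ for which the angles in $[0,\pi/2]$ defined by $\sin\phi=\|R_x(uc)\|$ and $\sin\psi=\|R_y(vc)\|$ satisfy $\sin^2\phi+\sin^2\psi\le1/k$.

The unit matrices $\xi_0=P_x(uc)/\cos\phi$ and $\eta_0=P_y(vc)/\cos\psi$ make angles $\phi$ and $\psi$ with the singular pair $uc$, $vc$. Therefore

$$\sigma^{-1}\langle\eta_0,N\xi_0\rangle\ge\cos(\phi+\psi)=\frac{1-\sin^2\phi-\sin^2\psi}{\cos(\phi-\psi)}\ge1-\frac1k=:\gamma .$$

We now add a radial correction. Complexify the real spaces involved, and let $A=R_yNR_x^T$, so that $\|A\|\le\sigma$. For complex $\lambda$ with $|\lambda|>\sigma$ put

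$$h=(\lambda I-A)^{-1}R_yN\xi_0,\qquad \xi(\lambda)=\xi_0+R_x^Th .$$

Then $R_yN\xi=\lambda h=\lambda R_x\xi$. Consequently

$$\|P_yN\xi\|^2+|\lambda|^2\|h\|^2\le\sigma^2(1+\|h\|^2),$$

and so $\|P_yN\xi\|\le\sigma$.

The function $g(z)=\sigma^{-1}\langle\eta_0,N\xi(\sigma/z)\rangle$, with the pairing extended bilinearly, is thus analytic and bounded by 1 in the unit disc. Also $g(0)\ge\gamma$. For $L>1/\gamma$, the Schwarz–Pick lemma gives

$$|g(1/L)|\ge\frac{\gamma L-1}{L-\gamma}.$$

At the real value $\lambda=L\sigma$, stability and Lemma 5.1 give

$$\sigma^2|g(1/L)|^2\le\|P_yN\xi\|^2<L\sigma .$$

Hence $\sigma<L(L-\gamma)^2/(\gamma L-1)^2$. Taking the infimum over $L$ and using (4.3) proves (b). ∎

**Remarks:** Part (b) does not assert that a stable equilibrium exists. For generic $M$, Theorem 7.1(a) supplies one once $k\ge r(M)$. For $k\ge2$ the value $\beta$ is a lower bound for $\nu$, and it need not be one for $\mu$.

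## 9 Examples

All blocks in this section are $1\times1$, and the equilibria have $\beta=1$, $D=I$ and $y=x$.

### 9.1 One column

By Theorem 8.1(a), the original algorithm has only optimal stable equilibria when $f\le2$. With three blocks there is no bound at all.

**Theorem 9.1** *For $k=1$ and three blocks, there are matrices with an attracting equilibrium of value 1 and with $\rho(M)$ arbitrarily large.*

**Proof:** Take

$$x=\tfrac1{\sqrt3}(1,1,1)^T,\qquad u=\tfrac1{\sqrt2}(1,-1,0)^T,\qquad v=\tfrac1{\sqrt6}(1,1,-2)^T,$$

and $N=xx^T+i\sigma vu^T$. Write $\xi=\xi_1+i\xi_2$, where $\xi_1,\xi_2,\tau$ are real and orthogonal to $x$. Then (5.1) becomes

$$(\xi_1,\xi_2,\tau)\mapsto(-\sigma vu^T\xi_2,\ -\sigma uv^T\tau,\ \sigma^2uu^T\xi_1).$$

Since $u^Tv=0$, we have $\bar T^3=0$, and the equilibrium is attracting. However $\mu(N)\ge|N_{11}|\ge\sigma/\sqrt{12}$.

The map $(b,t)\mapsto(b^+,t^+)$ is unchanged when $M$ is replaced by $QM$, for $Q\in\mathcal Q$. So we may take $M=QN$ with $\rho(QN)=\mu(N)$. ∎

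The invariance under $\mathcal Q$ explains the example with $\beta<\rho(M)$ reported in [PacFD]. Any stable value below $\mu(M)$ is also a stable value below the spectral radius of some $QM$.

### 9.2 Several columns

**Theorem 9.2** *Let $k\ge2$ and $f=n=3k$.*

(a) *There is a hermitian $M$ with $\mu(M)=\nu(M)=1+1/\sqrt{2k}$ and an attracting equilibrium of value 1.*

(b) *For every $\sigma>1$ there is a hermitian $M$ with $\mu(M)=\nu(M)=\sigma$, for which the problem*

$$\max\{\beta:\ |Mb|=\beta|b|,\ \ 0\ne b\in\mathbb C^{n\times k}\}$$

*has a local maximum of value 1.*

Part (a) shows that the order $k^{-1/2}$ in Theorem 8.1 is correct. The problem in (b) is the formulation of [FanT], applied to $M\otimes I_k$. Its local maxima obey no bound like Theorem 8.1(b).

**Proof:** Index the rows by $(l,p)$, with $1\le l\le k$ and $p=0,1,2$. Let row $(l,p)$ of $x$ be $e_l$, and let $u_{(l,p)}=\omega^p/\sqrt{3k}$, where $\omega=e^{2\pi i/3}$. For $0<\theta<1<\sigma$ put

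$$M=\theta I+\tfrac13(1-\theta)xx^*-(\sigma+\theta)uu^* .$$

Then $Mx=x$, and the eigenvalues of $M$ are $1$, $\theta$ and $-\sigma$. So $\mu(M)=\nu(M)=\sigma$.

Let $\epsilon=1/(2k)$ and $h(c)=R_x^TR_x(uc)$. Row $(l,p)$ of $h(c)$ is $\operatorname{Re}(\omega^pc_l)e_l/\sqrt{3k}$, so $x^*h(c)=0$ and $u^*h(c)=\epsilon c$. It follows that $\mathbb C^{n\times k}$ is the orthogonal sum of the following subspaces, each invariant under $M$ and $P_x$:

- the space $V_0=x\,\mathbb C^{k\times k}$;
- the $2k$ real planes spanned by $uc$ and $h(c)$, where $c$ runs over a real orthonormal basis;
- a remainder $V_1$, on which $M=\theta I$.

On each plane, in an orthonormal basis consisting of a radial and a tangential vector,

$$M=\begin{bmatrix}A&B\\B&C\end{bmatrix},\qquad A=\theta-\epsilon(\sigma+\theta),\quad C=\epsilon(\sigma+\theta)-\sigma,\quad AC-B^2=-\theta\sigma .$$

Define $\chi(s)=s^3+Cs^2-As+\theta\sigma$. Then

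$$\chi(1)=\frac{\sigma+\theta}{k}-(\sigma-1)(1-\theta),\qquad \chi(-1)=-(1+\sigma)(1-\theta)<0 .$$

(a) The space $V_0\times R_xV_0$ consists of the pairs that are constant on each triple of rows. Near $(x,|x|)$ these are fixed points of $F$, because $M$ is the identity on $V_0$ and $S$ is an involution.

On the part belonging to $V_1$, the eigenvalues of $T$ lie in $\{\theta,\theta^2\}$. On the part belonging to a plane, (5.1) gives

$$T=\begin{bmatrix}A&B&0\\BC&C^2&B\\B^2&BC&A\end{bmatrix},\qquad \det(\lambda I-T)=\lambda(\lambda-A)^2-(C\lambda+\theta\sigma)^2 .$$

Its eigenvalues are the squares of the roots of $\chi$. By the Schur–Cohn test, these lie in the open unit disc provided that

$$\chi(1)>0>\chi(-1),\qquad \theta\sigma<1,\qquad |A+\theta\sigma C|<1-\theta^2\sigma^2 .$$

Take $\sigma=1+\sqrt\epsilon$ and $\theta=\sigma^{-3}$. Then $\theta\sigma<1$, and

$$\sigma^3\chi(1)=\epsilon(2\sigma^4+1-\sigma^2-\sigma)>0 .$$

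Furthermore $A+\theta\sigma C=-\theta(\sigma^2-1)-\epsilon(\sigma+\theta)(1-\theta\sigma)$, so

$$1-\theta^2\sigma^2-|A+\theta\sigma C|=(1-\sigma^{-1})\big[1+\theta-\epsilon(\sigma+\theta)(1+\sigma^{-1})\big].$$

This is positive, because $\sigma+\theta\le\sigma(1+\theta)$ and $\epsilon(\sigma+1)<1$. Lemma 5.2 proves (a).

(b) Take $\theta=1-1/k$, so that $\chi(1)>0$ for every $\sigma$. Let $b=b_0+\xi$ be feasible and near $x$, with $b_0\in V_0$ and $\xi\perp V_0$. Then

$$(\beta^2-1)\|b\|^2=\|M\xi\|^2-\|\xi\|^2 .$$

The individual block constraints now give $R_x(M-I)\xi=o(\|\xi\|)$ as $b\to x$. It therefore suffices to show that $\|M\xi\|^2-\|\xi\|^2$ is negative definite on the subspace

$$\{\xi\perp V_0:\ R_x(M-I)\xi=0\}.$$

This is clear on $V_1$. On a plane, the constraint says that $M$ preserves the radial component. Since $A<1$, that component is determined by the tangential one, which $M$ multiplies by $(C+\theta\sigma)/(1-A)$. This factor has modulus less than 1, because $\chi(1)>0>\chi(-1)$. ∎

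## 10 Conclusions

Run on $k$ columns, the power algorithm costs $2k$ matrix-vector products per step and still has no parameter to tune. For full block structures and generic matrices, $\lfloor\sqrt{f+1}\rfloor$ columns make the optimal scaling its only stable equilibrium, and no smaller number does so. For every matrix, two columns already bound the error of any stable equilibrium by an absolute factor.

These results describe equilibria and the orbits that converge to them. They do not exclude limit cycles, and no numerical tests are reported here. Global convergence for large $k$, and the extension to repeated scalar blocks, remain open.
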